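\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{\Large\bf No Correlation Gap for Complex Gaussian PCA\\ over Linear Matroids}
\author{Claude}
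\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian signal is expanded in an orthonormal basis, and the most energetic admissible set of coefficients is kept. Suppose that the admissible sets form a matroid. The correlation gap then shows that a suitably ordered Karhunen--Lo\`eve (KL) basis is within a factor $e/(e-1)$ of the best basis, and Gao, Ji and Liu obtained the factor $1+O(d^{-1/2})$ for the uniform matroid of rank $d$. We show that nothing is lost when the signal is circular complex Gaussian and the matroid is linear over $\CC$. Dependence between the coefficients can only decrease the expected rank of a level set, and an ordered KL basis is exactly optimal for every covariance. The same holds when coefficients are selected in groups. For real Gaussian signals and matroids linear over any field, we prove exact optimality under concave reconstruction losses. For real signals, squared loss and matroids linear over $\CC$, we prove that the KL error is within a factor $\pi$ of the optimum. Exact optimality in this last setting, which contains the Mallat--Zeitouni conjecture, remains open. The proofs replace each level event by a linear subspace and bound the expected rank by a dimension that does not depend on the correlations.
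\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is often followed by sparsification. One fixes an orthonormal basis from the covariance of the data, and then keeps the large coefficients of each sample. In many applications the support must satisfy more than a bound on its size \citep{BCDH}. Hardware may require two nonzero entries in every block of four, a coder may have nested quotas for frequency bands, and coefficients attached to the edges of a graph may have to form a forest. In each of these examples the admissible supports are the independent sets of a matroid that is linear over $\RR$.

For a matroid $M$ and a nonnegative vector $a$, let $\Top_M(a)$ be the largest weight of an independent set. The basic question is whether PCA is the right first step for this selection rule.

\begin{question}\label{q:main}
Let $M$ be a matroid on $\{1,\dots,p\}$, and let $g$ be a centered Gaussian vector in dimension $p$. Among all orthonormal bases $(v_1,\dots,v_p)$, is
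\[
 \EE\,\Top_M\bigl(|\langle g,v_1\rangle|^2,\dots,|\langle g,v_p\rangle|^2\bigr)
\]
maximized by an eigenbasis of the covariance, listed in a suitable order?
\end{question}

For real $g$ and the uniform matroid of rank $d$, a positive answer is the conjecture of \citet{MZ}. The selected support depends on the sample, so the objective depends on the whole joint law of the coefficients. We must understand whether the dependence created by a rotation can help the selection.

\paragraph{Prior work and obstacles.}
\citet{MZ} settled the case $d=1$ in two steps: they replaced the coefficients by independent ones with the same variances, and then applied majorization. They also recorded an example of van Handel in which the first step fails for real vectors with $p=3$ and $d=2$. \citet{LT} compared the reconstruction errors for all $d$ up to a universal constant. \citet{GJL} proved the factor $1+O(d^{-1/2})$ for the retained energy. They wrote the objective as an integral of matroid ranks of level sets and bounded each layer by the correlation gap of the uniform matroid. That reformulation is our starting point.

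The correlation gap allows every coupling of the marginals, and \citet{GJL} point out that an exact result will probably have to use the Gaussian dependence itself. For general matroids this limitation is more serious. The gap is at most $e/(e-1)$ \citep{CCPV,ADSY}, and partition matroids of arbitrarily large rank come arbitrarily close to that value.

The usual Gaussian correlation inequalities do not remove this loss. The inequalities of \citet{Sidak} and \citet{Royen} give lower bounds on the probability that several coordinates are all small. When a rank function is expanded in such events, coefficients of both signs appear. Product inequalities, proved for complex vectors by \citet{AdR} and for real vectors by \citet{OG}, concern moments. The inequality of \citet{BC} concerns plurisubharmonic functions, a class that does not contain indicators of level events.

\paragraph{Our result and proof sketch.}
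Let $X$ be a centered circular complex Gaussian vector, and let $X^*$ have independent coordinates with the same laws. Theorem~\ref{thm:main} shows that
\[
 \EE\,\rho\bigl(\{i:|X_i|>t_i\}\bigr)\le \EE\,\rho\bigl(\{i:|X_i^*|>t_i\}\bigr)
\]
for all thresholds and for the rank function $\rho$ of every complex subspace arrangement. Independence is therefore the best complex Gaussian coupling. This answers Question~\ref{q:main} positively for circular complex signals and all matroids linear over $\CC$. Theorem~\ref{thm:real} treats real signals. It gives exact optimality for concave losses when the matroid is linear over some field, and explicit constants for squared loss.

All proofs use one construction. Suppose that subspaces $E_i$ represent the matroid. To the $i$th level event we attach a subspace $V_i$ of an auxiliary space, and we form
\[
 W=\sum_i V_i\otimes E_i .
\]
In the complex case, $V_i$ consists of the homogeneous polynomials divisible by a high power of the linear form $X_i$. In the basis of monomials in $X_1,\dots,X_p$, the correlations are invisible, and the normalized dimension of $W$ converges to the expected rank under independence. Computing the same dimension as the trace of an orthogonal projection shows that this limit is at least the expected rank under the true law. For real signals and concave losses, $V_i$ is a space of functions on a grid, and a triangularity argument replaces the trace.

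Both halves of the argument have precedents. Dimension bounds of this kind come from the linear algebra method for weak saturation \citep{Kalai,BBMR}. For uniform matroids on the hypercube, our Lemma~\ref{lem:grid} is a form of the weak saturation bound of \citet{MN}. Evaluating traces by coherent states goes back to Berezin and to \citet{Lieb}. Polynomials vanishing to high order on a divisor are known to avoid a neighborhood of it \citep{RS}, and the corank-one case of our inequality is close to the volume bounds for tubes around complex hypersurfaces in \citet{Gray}. The quadratic form used in the real case is suggested by the plank theorems of \citet{Bang} and \citet{Ball}.

\paragraph{Discussion.}
We do not prove the real Mallat--Zeitouni conjecture. By van Handel's example, the complex level-set inequality is false for real Gaussian vectors, and each of our two real substitutes pays a price: one lowers the variances, and the other changes the marginal laws. We also do not know whether linearity of the matroid is necessary. The matroid axioms themselves are necessary for the level-set inequality, as we show at the end of the paper.

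\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$. Let $E_1,\dots,E_n$ be subspaces of a finite-dimensional vector space $E$ over a field $\FF$, and put $E_S=\sum_{i\in S}E_i$. We call $\rho(S)=\dim E_S$ a \emph{linear rank function} over $\FF$. A matroid is \emph{linear over $\FF$} if its rank function has this form. Extending the field does not change $\rho$.

For a matroid $M$ on $[n]$ and $a\in\RR_+^n$, set
\[
 \Top_M(a)=\max_{I}\sum_{i\in I}a_i,\qquad \Err_M(a)=\min_I\sum_{i\notin I}a_i,
\]
where $I$ ranges over the independent sets. Both functions are nondecreasing and positively homogeneous. The first is convex and the second is concave. Let $\rho$ be the rank function of $M$, and let $\nu(S)=|S|-\rho(S)$ be its nullity, which is nondecreasing in $S$. The greedy algorithm gives
\begin{equation}\label{eq:layer}
 \Top_M(a)=\int_0^\infty\rho(\{i:a_i>t\})\,dt,\qquad
 \Err_M(a)=\int_0^\infty\nu(\{i:a_i>t\})\,dt .
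\end{equation}

Throughout, $Z$ is a standard real Gaussian vector and $\zeta$ is a standard circular complex Gaussian vector. Thus the $|\zeta_j|^2$ are independent exponential variables of mean one. We write $CN(0,\Sigma)$ for the law of $\Sigma^{1/2}\zeta$, and $\lambda_1\ge\dots\ge\lambda_p\ge0$ for the eigenvalues of $\Sigma$. An \emph{ordered KL basis} is an orthonormal eigenbasis of $\Sigma$, listed in any order.

In the complex case we allow selection in groups. Fix a partition $G_1,\dots,G_n$ of $[p]$ and a matroid $M$ on $[n]$. For $g\sim CN(0,\Sigma)$ and a unitary matrix $U=(v_1,\dots,v_p)$, define
\[
 \mathcal R_M(U;\Sigma)=\EE\,\Top_M\Bigl(\Bigl(\sum_{j\in G_i}|v_j^*g|^2\Bigr)_{i\in[n]}\Bigr).
\]
Let $\OPT_M(\Sigma)$ be its supremum over all unitary $U$, and let $\KL_M(\Sigma)$ be its maximum over ordered KL bases. Question~\ref{q:main} is the case of singleton groups.

In the real case, $M$ is a matroid on $[p]$. A \emph{loss} is a continuous nondecreasing function $\ell:\RR_+\to\RR_+$ with $\ell(0)=0$. For $g\sim N(0,\Sigma)$ and $U\in O(p)$, define
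\[
 \mathcal E_{M,\ell}(U;\Sigma)=\EE\,\Err_M\bigl(\ell(|v_1^\top g|),\dots,\ell(|v_p^\top g|)\bigr),
\]
and let $\mathcal E^{\KL}_{M,\ell}(\Sigma)$ be its minimum over ordered KL bases.

By Schur's theorem, the diagonal of a Hermitian matrix is a convex combination of permutations of its eigenvalue vector \citep[Chapter II]{Bhatia}. Hence, if $H\succeq0$ has eigenvalues $h_1,\dots,h_p$ and $\Phi$ is convex on $\RR_+^p$, then
\begin{equation}\label{eq:schur}
 \Phi(H_{11},\dots,H_{pp})\le\max_{\sigma\in S_p}\Phi(h_{\sigma(1)},\dots,h_{\sigma(p)}).
\end{equation}

\section{Main Theorems and Their Proofs}

\begin{theorem}[No correlation gap for complex Gaussian vectors]\label{thm:main}
Let $X\sim CN(0,C)$ in $\CC^p$, let $G_1,\dots,G_n$ be a partition of $[p]$, and put $Q_i=\sum_{j\in G_i}|X_j|^2$. Let $Q_1^*,\dots,Q_n^*$ be independent, with $Q_i^*$ distributed as $Q_i$. For every linear rank function $\rho$ over $\CC$ and all $t_1,\dots,t_n>0$,
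\begin{equation}\label{eq:main}
 \EE\,\rho(\{i:Q_i>t_i\})\le\EE\,\rho(\{i:Q_i^*>t_i\}).
\end{equation}
Consequently, for every matroid $M$ on $[n]$ that is linear over $\CC$ and every Hermitian $\Sigma\succeq0$,
\[
 \OPT_M(\Sigma)=\KL_M(\Sigma).
\]
\end{theorem}

\begin{theorem}[Real Gaussian vectors]\label{thm:real}
Let $M$ be a matroid on $[p]$ that is linear over some field, let $\Sigma\succeq0$ be real, and let $U\in O(p)$.
\begin{enumerate}
\item[(a)] For every concave loss $\ell$, we have $\mathcal E^{\KL}_{M,\ell}(\Sigma)\le\mathcal E_{M,\ell}(U;\Sigma)$.
\item[(b)] If $\ell(x)=x^2$ and $\Sigma\succ0$ has condition number $\kappa=\lambda_1/\lambda_p$, then
\[
 \mathcal E^{\KL}_{M,\ell}(\Sigma)\le\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\,\mathcal E_{M,\ell}(U;\Sigma).
\]
\item[(c)] If $\ell(x)=x^2$ and $M$ is linear over $\CC$, then $\mathcal E^{\KL}_{M,\ell}(\Sigma)\le\pi\,\mathcal E_{M,\ell}(U;\Sigma)$.
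\end{enumerate}
\end{theorem}

We first compute the dimension of $\sum_iV_i\otimes E_i$ and prove two lower bounds for it, one analytic and one combinatorial. We then choose the subspaces $V_i$ in three ways and obtain three comparisons for Gaussian level sets. Both theorems follow by integrating over the level and applying \eqref{eq:schur}.

\subsection{A dimension relaxation}

Fix subspaces $E_1,\dots,E_n\subseteq E$ with rank function $\rho$.

\begin{lemma}[Dimension count]\label{lem:count}
Let $(b_\alpha)$ be a basis of a finite-dimensional vector space, let $S_\alpha\subseteq[n]$, and let $V_i=\spn\{b_\alpha:i\in S_\alpha\}$. Then
\[
 \dim\sum_{i}V_i\otimes E_i=\sum_\alpha\rho(S_\alpha).
\]
\end{lemma}

\begin{proof}
The space on the left is the direct sum of the spaces $b_\alpha\otimes E_{S_\alpha}$.
\end{proof}

For the analytic bound, take $\FF=\CC$. Let $\HH_k$ be the space of homogeneous polynomials of degree $k$ on $\CC^N$, of dimension $D_k=\binom{k+N-1}{k}$. Let $u$ be uniform on the unit sphere of $\CC^N$, and give $\HH_k$ the unitarily invariant norm
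\[
 \|f\|^2=D_k\,\EE|f(u)|^2 .
\]
The vector $(|u_j|^2)_j$ is uniform on the simplex. It follows that, in any orthonormal coordinates, the monomials $z^\alpha$ are orthogonal and $\|z^\alpha\|^2=\alpha!/k!$. The coherent state
\[
 \psi_u(z)=(u^*z)^k=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,\bar u^\alpha z^\alpha
\]
therefore satisfies $\langle f,\psi_u\rangle=f(u)$ and $\|\psi_u\|=1$. We use two elementary facts.
\begin{enumerate}
\item[(F1)] The component of $\psi_u$ along $z^\alpha$ has squared norm $\frac{k!}{\alpha!}\prod_j|u_j|^{2\alpha_j}$. These are multinomial probabilities. For fixed $u$, they concentrate near $\alpha/k=(|u_j|^2)_j$ as $k\to\infty$.
\item[(F2)] If $\alpha$ is uniform among the $D_k$ exponents of degree $k$, then $\alpha/k$ converges in law to the uniform distribution on the simplex.
\end{enumerate}

\begin{lemma}[Coherent-state bound]\label{lem:coherent}
For each $k$, let $V_{1,k},\dots,V_{n,k}$ be subspaces of $\HH_k$, and put $W_k=\sum_iV_{i,k}\otimes E_i$. Let $u\mapsto S(u)\subseteq[n]$ be measurable, and suppose that $\dist(\psi_u,V_{i,k})\to0$ whenever $i\in S(u)$. Then
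\[
 \EE\,\rho(S(u))\le\liminf_{k\to\infty}\frac{\dim W_k}{D_k}.
\]
\end{lemma}

\begin{proof}
Choose an inner product on $E$, and let $\Pi_k$ be the orthogonal projection of $\HH_k\otimes E$ onto $W_k$. For an orthonormal basis $(e_j)$ of $E$, put
\[
 \theta_k(u)=\sum_j\|\Pi_k(\psi_u\otimes e_j)\|^2 .
\]
This is the trace of a quadratic form on $E$, so it does not depend on the basis. Since $D_k\EE|\langle f,\psi_u\rangle|^2=\|f\|^2$ for $f\in\HH_k$, we have
\[
 D_k\,\EE\sum_j|\langle w,\psi_u\otimes e_j\rangle|^2=\|w\|^2
 \qquad\text{for }w\in\HH_k\otimes E .
\]
Summing over an orthonormal basis of $W_k$ gives $\EE\,\theta_k(u)=\dim W_k/D_k$.

Now fix $u$. Write a unit vector $e\in E_{S(u)}$ as $\sum_{i\in S(u)}y_i$ with $y_i\in E_i$. Then
\[
 \dist(\psi_u\otimes e,W_k)\le\sum_{i\in S(u)}\|y_i\|\dist(\psi_u,V_{i,k})\to0,
\]
so $\|\Pi_k(\psi_u\otimes e)\|\to1$. Choosing $(e_j)$ to contain a basis of $E_{S(u)}$, we get $\liminf_k\theta_k(u)\ge\rho(S(u))$. Fatou's lemma completes the proof.
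\end{proof}

The combinatorial bound holds over every field. An \emph{$i$-line} of the grid $[k]^n$ is obtained by fixing all coordinates except the $i$th. Given a total order on the grid, let $\pos_i(z)$ be the number of points before $z$ on the $i$-line through $z$.

\begin{lemma}[Grid bound]\label{lem:grid}
Let $\rho$ be a linear rank function over any field. For every total order on $[k]^n$ and all integers $0\le m_i\le k$,
\[
 \sum_{z\in[k]^n}\rho(\{i:\pos_i(z)\ge m_i\})
 \le\sum_{\alpha\in\{0,\dots,k-1\}^n}\rho(\{i:\alpha_i\ge m_i\}).
\]
\end{lemma}

\begin{proof}
After extending the field, choose distinct $x_1,\dots,x_k\in\FF$, and let
\[
 K_i=\Bigl\{c\in\FF^k:\ \sum_{a=1}^kc_ax_a^j=0\text{ for }0\le j<m_i\Bigr\}.
\]
By the Vandermonde determinant, $\dim K_i=k-m_i$, and every set of $m_i+1$ indices is the exact support of a vector in $K_i$. Let $V_i$ be the space of functions $[k]^n\to\FF$ whose restriction to each $i$-line lies in $K_i$. Choose a basis $b_{i,0},\dots,b_{i,k-1}$ of $\FF^k$ whose members of index at least $m_i$ span $K_i$. Lemma~\ref{lem:count}, applied to the basis $b_{1,\alpha_1}\otimes\dots\otimes b_{n,\alpha_n}$, shows that the right side of the claim is the dimension of $W=\sum_iV_i\otimes E_i$.

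Put $S(z)=\{i:\pos_i(z)\ge m_i\}$. If $i\in S(z)$, then $V_i$ contains a function that equals $1$ at $z$ and is supported on $z$ and $m_i$ earlier points of its $i$-line. Regard $W$ as a space of $E$-valued functions on the grid. For each $e\in E_{S(z)}$, it then contains a function that equals $e$ at $z$ and vanishes at all later points. Let $z$ range over the grid and $e$ over a basis of $E_{S(z)}$. The resulting functions are linearly independent, as one sees by evaluating a relation at the last point $z$ involved in it. Hence $\dim W\ge\sum_z\rho(S(z))$.
\end{proof}

\subsection{Complex Gaussian layers}

\begin{lemma}[Complex layer comparison]\label{lem:complex}
Inequality \eqref{eq:main} holds under the hypotheses of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Each $Q_i$ is either identically zero or atomless, so $\PP(Q_i=t_i)=0$. Both sides of \eqref{eq:main} are therefore continuous in $C$, and we may assume $C\succ0$. A unitary change of coordinates inside a group does not affect $Q_i$. We may thus also assume that the coordinates within each group are independent. Write
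\[
 X_j=\sqrt{c_j}\,L_j(\zeta),\qquad c_j=C_{jj}>0 .
\]
The linear forms $L_1,\dots,L_p$ on $\CC^p$ are linearly independent, and those in a single group are orthonormal.

Fix $s_1,\dots,s_n>0$. The monomials $L^\alpha$ with $|\alpha|=k$ form a basis of $\HH_k$. Define
\[
 S_\alpha=\Bigl\{i:\sum_{j\in G_i}c_j\alpha_j>ks_i\Bigr\},\qquad
 V_{i,k}=\spn\{L^\alpha:i\in S_\alpha\}.
\]
The condition $i\in S_\alpha$ involves only the exponents in $G_i$ and is preserved when they increase. Thus $V_{i,k}$ is the degree-$k$ part of the ideal generated by the monomials $\prod_{j\in G_i}L_j^{\beta_j}$ with $\sum_{j\in G_i}c_j\beta_j>ks_i$. This description does not involve the forms outside $G_i$.

Complete $(L_j)_{j\in G_i}$ to an orthonormal coordinate system. By the last observation, $V_{i,k}$ is spanned by the monomials in these new coordinates whose exponents satisfy the same condition. Fact (F1) gives
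\[
 \dist(\psi_u,V_{i,k})\to0\qquad\text{whenever}\qquad\sum_{j\in G_i}c_j|L_j(u)|^2>s_i .
\]
By Lemma~\ref{lem:count}, $\dim W_k/D_k$ is the average of $\rho(S_\alpha)$ over $\alpha$. Lemma~\ref{lem:coherent} and (F2) now yield
\begin{equation}\label{eq:sphere}
 \EE\,\rho\Bigl(\Bigl\{i:\sum_{j\in G_i}c_j|L_j(u)|^2>s_i\Bigr\}\Bigr)
 \le\EE\,\rho\Bigl(\Bigl\{i:\sum_{j\in G_i}c_j|u_j|^2>s_i\Bigr\}\Bigr),
\end{equation}
provided that no $s_i$ is an atom of $\sum_{j\in G_i}c_j|u_j|^2$. An affine function on the simplex is constant or atomless, so this excludes at most one value of each $s_i$.

Finally, write $\zeta=\|\zeta\|u$, where $\|\zeta\|$ is atomless and independent of $u$. Apply \eqref{eq:sphere} with $s_i=t_i/\|\zeta\|^2$ and average over $\|\zeta\|$. The variables $\sum_{j\in G_i}c_j|\zeta_j|^2$ are independent and have the laws of the $Q_i$, so the result is \eqref{eq:main}.
\end{proof}

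\subsection{Real Gaussian layers}

The first real comparison keeps Gaussian marginals, but replaces the standard deviations by the diagonal of $C^{1/2}$.

\begin{lemma}[Square-root comparison]\label{lem:root}
Let $X\sim N(0,C)$ in $\RR^p$ and $A=C^{1/2}$. Let $\nu$ be the nullity of a matroid on $[p]$ that is linear over some field. For all $t_1,\dots,t_p>0$,
\[
 \EE\,\nu(\{i:|X_i|>t_i\})\ge\EE\,\nu(\{i:A_{ii}|Z_i|>t_i\}).
\]
\end{lemma}

\begin{proof}
If $A_{ii}=0$, then the $i$th row and column of $A$ vanish, and $i$ can be deleted. Assume that all $A_{ii}>0$. Write $X=AZ$ and $X_i=A_{ii}Z_i+\mu_i$, where $\mu_i$ does not depend on $Z_i$. With $Z'$ an independent standard Gaussian variable, put
\[
 \eta_i=\PP\bigl(|A_{ii}Z'+\mu_i|<|X_i|\ \big|\ Z\bigr),\qquad q_i=\PP(A_{ii}|Z'|\le t_i).
\]
Conditionally on the other coordinates of $Z$, the variable $\eta_i$ is the probability integral transform of $|X_i|$. Hence $\eta_i$ is uniform on $[0,1]$. Among intervals of a given length, the centered one has the largest Gaussian measure, so
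\begin{equation}\label{eq:include}
 \eta_i>q_i\quad\Longrightarrow\quad|X_i|>t_i .
\end{equation}

Take independent standard Gaussian variables $Z_i^{(a)}$, $a\ge1$, with $Z_i^{(1)}=Z_i$. Attach to $z\in[k]^p$ the vector $y=(Z_i^{(z_i)})_i$, and order the grid by increasing $y^\top Ay$, breaking ties arbitrarily. Since $A$ is symmetric, the difference $y^\top Ay-(Ay)_i^2/A_{ii}$ does not depend on $y_i$. Each $i$-line is therefore ordered by $|(Ay)_i|$, and almost surely has no ties. By the law of large numbers,
\[
 \pos_i(1,\dots,1)/k\to\eta_i\qquad\text{almost surely}.
\]
By exchangeability, $(\pos_i(z))_i$ has the same law for every $z$. Apply Lemma~\ref{lem:grid} with $m_i=\lceil kq_i\rceil$, take expectations, divide by $k^p$, and let $k\to\infty$. This gives
\[
 \EE\,\rho(\{i:\eta_i>q_i\})\le\EE\,\rho(\{i:A_{ii}|Z_i|>t_i\}).
\]
Both random sets have expected size $\sum_i(1-q_i)$, so the reverse inequality holds for $\nu$. The claim follows from \eqref{eq:include} and the monotonicity of $\nu$.
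\end{proof}

The second comparison multiplies a real Gaussian vector by one independent Rayleigh variable. The product has the symmetric multivariate Laplace law, and this law again has no correlation gap.

\begin{lemma}[Laplace comparison]\label{lem:laplace}
Let $X\sim N(0,C)$ in $\RR^p$, and let $R\ge0$ be independent of $X$ with $R^2\sim\chi_2^2$. Let $T_1,\dots,T_p$ be independent exponential variables of mean one. Then $R|X_i|$ has the law of $\sqrt{C_{ii}}\,T_i$. Moreover, for every linear rank function $\rho$ over $\CC$ and all $t_i>0$,
\[
 \EE\,\rho(\{i:R|X_i|>t_i\})\le\EE\,\rho(\{i:\sqrt{C_{ii}}\,T_i>t_i\}).
\]
\end{lemma}

\begin{proof}
By continuity and scaling, assume that $C\succ0$ and $C_{ii}=1$. On $\CC^{p+1}$, with coordinates $z_0,\dots,z_p$, define
\[
 L_0=z_0,\qquad L_i=\sum_{j=1}^p(C^{1/2})_{ij}z_j,\qquad
 P_i=\frac{L_i+L_0}{\sqrt2},\qquad N_i=\frac{L_i-L_0}{\sqrt2}.
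\]
For each $i$, the forms $P_i,N_i$ are orthonormal. Put
\[
 \Delta_i=|P_i|^2-|N_i|^2=2\operatorname{Re}(L_i\overline{L_0}).
\]
Given $\zeta_0$, the vector $(\Delta_i(\zeta))_i$ has law $N(0,2|\zeta_0|^2C)$. It is therefore distributed as $RX$. Each $|\Delta_i(\zeta)|$ is the absolute difference of two independent exponential variables of mean one, and so is again exponential of mean one. This proves the first assertion.

Fix $s_i>0$, put $m_i=\lceil ks_i\rceil$, and let $V_{i,k}$ consist of the multiples of
\[
 F_i=P_i^{m_i}+N_i^{m_i}
\]
in $\HH_k$. As a polynomial in $L_i$ over $\CC[L_0]$, the form $F_i$ has degree $m_i$ and a nonzero constant leading coefficient. Set $b_{i,a}=L_i^a$ for $a<m_i$ and $b_{i,a}=F_iL_i^{a-m_i}$ for $a\ge m_i$. By division with remainder in each variable, the products
\[
 L_0^{\alpha_0}\prod_{i=1}^pb_{i,\alpha_i},\qquad|\alpha|=k,
\]
form a basis of $\HH_k$, and those with $\alpha_i\ge m_i$ span $V_{i,k}$. Lemma~\ref{lem:count} and (F2) give
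\[
 \frac{\dim W_k}{D_k}\to\EE\,\rho(\{i\in[p]:|u_i|^2>s_i\}).
\]

We claim that $\dist(\psi_u,V_{i,k})\to0$ whenever $|\Delta_i(u)|>s_i$. By the symmetry between $P_i$ and $N_i$, we may suppose that $\Delta_i(u)>s_i+2\varepsilon$ with $0<\varepsilon<1$. Expand $\psi_u$ in orthonormal coordinates that begin with $P_i,N_i$. Let $\psi'$ be the part carried by monomials $P_i^aN_i^b\cdots$ with $a-b\ge m_i+\varepsilon k$. By (F1), $\|\psi_u-\psi'\|\to0$.

The function $\psi''=(N_i/P_i)^{m_i}\psi'$ is a polynomial, and $\psi'+\psi''\in V_{i,k}$. Multiplication by $(N_i/P_i)^{m_i}$ sends the monomials of $\psi'$ to distinct monomials, and multiplies their squared norms by
\[
 \frac{(a-m_i)!\,(b+m_i)!}{a!\,b!}=\prod_{j=1}^{m_i}\frac{b+j}{a-m_i+j}\le(1-\varepsilon)^{m_i}.
\]
Here each denominator is at most $k$ and exceeds its numerator by at least $\varepsilon k$. Thus $\|\psi''\|\to0$, which proves the claim.

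Lemma~\ref{lem:coherent} now gives
\[
 \EE\,\rho(\{i:|\Delta_i(u)|>s_i\})\le\EE\,\rho(\{i\in[p]:|u_i|^2>s_i\}).
\]
Take $s_i=t_i/\|\zeta\|^2$ and average over $\|\zeta\|$ as before.
\end{proof}

\subsection{Proof of the theorems and size of the constants}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inequality \eqref{eq:main} is Lemma~\ref{lem:complex}. For the consequence, fix a unitary $U$ and let $C=U^*\Sigma U$. Rotating the basis vectors inside each group does not change $\mathcal R_M(U;\Sigma)$, so assume that each diagonal block of $C$ is diagonal. For $c\in\RR_+^p$, define
\[
 \Phi(c)=\EE\,\Top_M\Bigl(\Bigl(\sum_{j\in G_i}c_j|\zeta_j|^2\Bigr)_{i\in[n]}\Bigr).
\]
Integrating \eqref{eq:main} over a common threshold and using \eqref{eq:layer} gives
\[
 \mathcal R_M(U;\Sigma)\le\Phi(C_{11},\dots,C_{pp}).
\]
The function $\Phi$ is convex, and its values at the permutations of $\lambda$ are the retained energies of the ordered KL bases. By \eqref{eq:schur}, $\mathcal R_M(U;\Sigma)\le\KL_M(\Sigma)$. Since ordered KL bases are feasible, $\OPT_M(\Sigma)=\KL_M(\Sigma)$.
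\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Put $X=U^\top g$, $C=U^\top\Sigma U$ and $A=C^{1/2}$. For any loss $\ell$ and $t>0$, the set $\{x\ge0:\ell(x)>t\}$ is empty or has the form $(t',\infty)$ with $t'>0$. Lemma~\ref{lem:root} and \eqref{eq:layer} therefore give
\begin{equation}\label{eq:root}
 \mathcal E_{M,\ell}(U;\Sigma)\ge\EE\,\Err_M\bigl((\ell(A_{ii}|Z_i|))_i\bigr).
\end{equation}

(a) If $\ell$ is concave, then $s\mapsto\EE\,\Err_M((\ell(s_i|Z_i|))_i)$ is concave, because $\Err_M$ is concave and nondecreasing. The eigenvalues of $A$ are the $\sqrt{\lambda_j}$. Applying \eqref{eq:schur} to the negative of this function bounds the right side of \eqref{eq:root} below by $\mathcal E^{\KL}_{M,\ell}(\Sigma)$.

For the remaining parts let $\ell(x)=x^2$, and put $\Psi(c)=\EE\,\Err_M((c_iZ_i^2)_i)$. This function is concave, so \eqref{eq:schur} gives
\begin{equation}\label{eq:psi}
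 \Psi(C_{11},\dots,C_{pp})\ge\mathcal E^{\KL}_{M,\ell}(\Sigma).
\end{equation}

(b) Let $a=\sqrt{\lambda_p}$ and $b=\sqrt{\lambda_1}$. From $(A-aI)(bI-A)\succeq0$ we get the Kantorovich bound
\[
 C_{ii}\le(a+b)A_{ii}-ab\le\frac{(a+b)^2}{4ab}A_{ii}^2=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}A_{ii}^2 .
\]
Since $\Psi$ is nondecreasing and homogeneous, \eqref{eq:root} and \eqref{eq:psi} give the claim.

(c) The two random sets in Lemma~\ref{lem:laplace} have the same expected size, so the inequality there is reversed for $\nu$. Using \eqref{eq:layer} and $\EE R^2=2$, we obtain
\[
 2\,\mathcal E_{M,\ell}(U;\Sigma)=\EE\,\Err_M\bigl((R^2X_i^2)_i\bigr)\ge\EE\,\Err_M\bigl((C_{ii}T_i^2)_i\bigr).
\]
The function $t\mapsto\log\PP(|Z_1|>t)$ is concave, with value $0$ and slope $-\sqrt{2/\pi}$ at the origin. Hence $T_i$ stochastically dominates $\sqrt{2/\pi}\,|Z_i|$. The right side is therefore at least $(2/\pi)\Psi(C_{11},\dots,C_{pp})$, and \eqref{eq:psi} completes the proof.
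\end{proof}

\paragraph{Quantitative interpretation.}
When two coefficients are kept in every block of four, the correlation gap is $16/13\approx1.23$, however many blocks there are \citep{KS}. Theorem~\ref{thm:main} replaces this factor by $1$ for circular complex signals. For real signals and squared loss, the error factor in Theorem~\ref{thm:real}(b) is about $1.03$ at $\kappa=2$ and equals $9/8$ at $\kappa=4$. For matroids linear over $\CC$, part (c) caps it at $\pi$.

Spanning trees show what the Gaussian structure contributes. Put centered, jointly circular complex Gaussian variables $X_e$ of unit variance on the edges of the complete graph $K_n$, with arbitrary correlations. The weight of a minimum spanning tree is $\Err_M$ for the cographic matroid, which is linear over $\CC$. By \eqref{eq:main}, its expectation for the weights $|X_e|^2$ is at least the value for independent exponential weights. That value tends to $\sum_{j\ge1}j^{-3}\approx1.202$ \citep{Frieze}. The marginals alone do not imply this bound. For even $n$, split $K_n$ into $n/2$ Hamiltonian paths, and give the edges of path $j$ the exponential quantile of $\xi+2j/n$ modulo $1$, with $\xi$ uniform on $[0,1]$. The cheapest path then has expected weight $1+o(1)$.

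Finally, \eqref{eq:main} does not extend beyond submodular functions. Let $\rho$ be any set function, let $i,j\notin S$ be distinct, and take independent unit-variance coordinates except that $X_i=X_j$. Give $i$ and $j$ a common exceedance probability $q\in(0,1)$. Let the other thresholds tend to $0$ on $S$ and to $\infty$ elsewhere. The left side of \eqref{eq:main} minus the right side tends to
\[
 q(1-q)\bigl[\rho(S\cup\{i,j\})+\rho(S)-\rho(S\cup\{i\})-\rho(S\cup\{j\})\bigr].
\]
Thus a downward-closed sparsity model whose rank function satisfies \eqref{eq:main} for all covariances and thresholds must be a matroid.

\end{document}
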